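# ON LOWER BOUNDS OF THE PARABOLIC DINI DERIVATIVES: THE BEST CONSTANT

Claude

*Autonomous unpublished manuscript*

We determine how far the theorem of Huang, Ng and Ivanov on the common lower bounds of the upper and lower second-order Dini derivatives extends from rays to parabolas $z+tu+\frac12t^2w$. Let $f$ be locally Lipschitz and satisfy $f'_+(z;u)+f'_+(z;-u)\ge0$ everywhere. If $\alpha$ is a lower bound of the upper parabolic derivative, then the lower one is at least $\alpha-\kappa d$ at each point. Here $d$ is the width of the Clarke subdifferential at that point in the direction $w$, and
$$\kappa=\frac23+\frac4{\pi^2}\sum_{k=1}^\infty\frac{(-1)^{k+1}}{k^2}\,e^{-k^2\pi^2/2}=0.66958\ldots$$
For linearly independent $u,w$ this constant is the best possible. It is attained by an everywhere differentiable function, and also by the sum of a convex and a $C^1$ function. In contrast, nothing is lost for $C^1$ functions, or for sums of a convex and a $C^{1,1}$ function. The estimate comes from a sharp Taylor inequality along parabolas.

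**Keywords**: nonsmooth analysis, parabolic Dini derivatives, lower bounds, Taylor inequality, heat equation

**2020 MSC**: main 49J52, secondary 26A27, 26B25, 35K05

## 1. PARABOLIC DINI DERIVATIVES

Second-order optimality conditions often require derivatives along parabolas as well as along rays. Such derivatives go back to Dem'yanov and Pevnyi [5] and to Ben-Tal and Zowe [1].

Throughout, $X$ is an open convex subset of a real normed space $\mathbf E$, $f:X\to\mathbb R$, and $u,w\in\mathbf E$. We write $f'_+(z;u)$ and $f'_-(z;u)$ for the upper and lower limits of $t^{-1}(f(z+tu)-f(z))$ as $t\downarrow0$, and $f'(z;u)$ when they agree. The parabolic Dini derivatives are
$$f''_+(z;u,w)=\limsup_{t\downarrow0}2t^{-2}\big(f(z+tu+\tfrac12t^2w)-f(z)-tf'_+(z;u)\big),$$
$$f''_-(z;u,w)=\liminf_{t\downarrow0}2t^{-2}\big(f(z+tu+\tfrac12t^2w)-f(z)-tf'_-(z;u)\big).$$
Infinite values are allowed. For $\alpha\in\mathbb R$ we consider the conditions
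$$f'_+(z;u)\ge-f'_+(z;-u),\quad\forall\,z\in X,\tag{1.1}$$
$$f''_+(z;u,w)\ge\alpha,\quad\forall\,z\in X.\tag{1.2}$$

When $w=0$, condition (1.2) implies $f''_-(z;u,0)\ge\alpha$ for locally Lipschitz regular functions (Huang and Ng [6]). Ivanov [7, Theorem 2] extended this to all radially upper semicontinuous (u.s.c.) functions satisfying (1.1). We ask what remains true when $w\ne0$.

The answer involves the temperature $h(x,s)$ of a rod $0\le x\le1$, initially at temperature $0$, whose ends are kept at $0$ and $1$. Thus $h=0$ for $s\le0$, and
$$h(x,s)=x+\frac2\pi\sum_{k=1}^\infty\frac{(-1)^k}k\,e^{-k^2\pi^2s}\sin k\pi x,\qquad s>0$$
(see [2, Chapter III]). It is classical that $h$ is $C^\infty$ on $(0,1)\times\mathbb R$ and satisfies $h_s=h_{xx}$ there. The maximum principle gives $0\le h\le x$ and $h_s\ge0$.

Put $U(x,s)=\int_0^sh(x,r)\,dr$ and $s^\pm=\max(\pm s,0)$. Then
$$U_s=U_{xx}=h\quad(0<x<1),\qquad U(0,s)=0,\qquad U(1,s)=s^+.$$
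Termwise integration and differentiation give
$$U_x(x,s)=s^++\frac2{\pi^2}\sum_{k=1}^\infty\frac{(-1)^k}{k^2}\big(1-e^{-k^2\pi^2s^+}\big)\cos k\pi x.$$
Hence $U$ and $U_x$ are continuous on $[0,1]\times\mathbb R$, and
$$|U_x(x,s)-s^+|\le\tfrac13,\qquad U_x(0,\tfrac12)=\tfrac12\kappa,\tag{1.3}$$
where $\kappa$ is the number defined in the abstract.

All our arguments take place in the plane, with coordinates $(x,y)$ and basis $e_1,e_2$. For a function $G$ of $(x,y)$ we write
$$L_\pm G(z)=G''_\pm(z;e_1,e_2),\qquad LG=G_{xx}+G_y,\qquad P(t)=(t,\tfrac12t^2).$$
Adding a $C^2$ function $\varphi$ to $G$ preserves (1.1) and adds $L\varphi$ to $L_\pm G$. We call $G$ a *subsolution* on an open convex set if it is u.s.c., satisfies (1.1) with $u=e_1$, and has $L_+G\ge0$ at every point.

**Lemma 1.** *Let $G$ be a subsolution.*

(a) *If $\varphi$ is $C^2$ near $z_0=(x_0,y_0)$, and $G-\varphi$ has a local maximum at $z_0$ relative to the half-plane $y\ge y_0$, then $L\varphi(z_0)\ge0$.*

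(b) *If $G$ is nonincreasing in $y$, then it is convex in $x$.*

*Proof.* (a) By maximality, $G'_+(z_0;\pm e_1)\le\pm\varphi_x(z_0)$. Then (1.1) forces $G'_+(z_0;e_1)=\varphi_x(z_0)$. Comparing $G$ with $\varphi$ at the points $z_0+P(t)$, we get $0\le L_+G(z_0)\le L\varphi(z_0)$.

(b) Suppose that $G(\cdot,y_0)$ exceeds somewhere on $[x_1,x_2]$ the affine function $\ell$ that agrees with it at $x_1$ and $x_2$. Put $\varphi(x)=\ell(x)+\varepsilon(x-x_1)(x_2-x)$. For small $\varepsilon>0$, the function $G(\cdot,y_0)-\varphi$ attains its maximum over $[x_1,x_2]$ at an interior point $x_0$. Since $G$ is nonincreasing in $y$, part (a) applies at $(x_0,y_0)$. But $L\varphi=-2\varepsilon<0$. □

Our first theorem is a Taylor inequality along parabolas.

**Theorem 1.** *Let $f$ be radially u.s.c. and satisfy (1.1) and (1.2). Suppose that $a,b\in\mathbb R$ and*
$$ar\le f(z+rw)-f(z)\le br\quad\text{whenever } r>0 \text{ and } z,\ z+rw\in X.\tag{1.4}$$
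*Then $f'(z;u)$ exists and is finite for every $z\in X$, and*
$$f(z+tu+\tfrac12t^2w)\ge f(z)+tf'(z;u)+\tfrac12t^2\big(\alpha-\kappa(b-a)\big)\tag{1.5}$$
*for every $t>0$ such that $z+[0,t]u+[0,\frac12t^2]w\subset X$. In particular,*
$$f''_-(z;u,w)\ge\alpha-\kappa(b-a),\quad\forall\,z\in X.\tag{1.6}$$

*Proof.* Fix $z$ and $t$ as in the statement, and put $d=b-a$. The function
$$G(x,y)=t^{-2}\big(f(z+txu+t^2yw)-f(z)\big)-by-\tfrac12(\alpha-b)x^2$$
is defined on an open convex set containing $Q=[0,1]\times[0,\frac12]$. We have $G(0,0)=0$ and
$$-dr\le G(x,y+r)-G(x,y)\le0\qquad(r>0).\tag{1.7}$$
Being u.s.c. in $x$ and uniformly Lipschitz in $y$, the function $G$ is u.s.c. By (1.1) and (1.2) it is a subsolution. Lemma 1(b) shows that it is convex in $x$. Therefore $f'(z;u)=tG'(0;e_1)$ exists and is finite.

We compare $G$ with
$$\varphi(x,y)=xG(1,\tfrac12)+d\,U(x,\tfrac12-y),$$
which satisfies $L\varphi=0$ for $0<x<1$. On three sides of $Q$, (1.7) and convexity in $x$ give
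$$G(0,y)\le0=\varphi(0,y),$$
$$G(1,y)\le G(1,\tfrac12)+d(\tfrac12-y)=\varphi(1,y),$$
$$G(x,\tfrac12)\le(1-x)G(0,\tfrac12)+xG(1,\tfrac12)\le\varphi(x,\tfrac12).$$

Suppose that $G>\varphi$ somewhere in $Q$. For small $\varepsilon>0$, the function $G-\varphi-\varepsilon(\frac12-y)$ then has a positive maximum over $Q$, attained at a point with $0<x<1$ and $y<\frac12$. This contradicts Lemma 1(a), because $L(\varphi+\varepsilon(\frac12-y))=-\varepsilon$. Hence
$$G(x,0)\le xG(1,\tfrac12)+d\,U(x,\tfrac12),\qquad0<x<1.$$
Divide by $x$ and let $x\downarrow0$. By (1.3), $G'(0;e_1)\le G(1,\frac12)+\frac12\kappa d$, which is (1.5). Letting $t\downarrow0$ gives (1.6). □

For a locally Lipschitz $f$, let $f^\circ(z;w)=\limsup_{z'\to z,\,r\downarrow0}r^{-1}(f(z'+rw)-f(z'))$ be Clarke's derivative [3]. The number
$$d_f(z;w)=f^\circ(z;w)+f^\circ(z;-w)$$
is the width of the Clarke subdifferential in the direction $w$.

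**Corollary 1.** *If $f$ is locally Lipschitz and satisfies (1.1) and (1.2), then*
$$f''_-(z;u,w)\ge\alpha-\kappa\,d_f(z;w),\quad\forall\,z\in X.\tag{1.8}$$
*In particular, $f''_+(\cdot\,;u,w)$ and $f''_-(\cdot\,;u,w)$ have the same lower bounds when $f$ is $C^1$.*

*Proof.* For each $\varepsilon>0$, condition (1.4) holds in a small ball around $z$ with $a=-f^\circ(z;-w)-\varepsilon$ and $b=f^\circ(z;w)+\varepsilon$. Apply (1.6) and let $\varepsilon\downarrow0$. For a $C^1$ function we have $d_f=0$ and $f''_-\le f''_+$. □

The case $w=0$, $a=b=0$ of Theorem 1 is due to Ivanov [7, Theorem 2]. His result also yields (1.6) with $1$ in place of $\kappa$, because (1.2) and (1.4) give $f''_+(z;u,0)\ge\alpha-b$ and $f''_-(z;u,w)\ge f''_-(z;u,0)+a$. We know of no better earlier estimate for $w\neq0$.

Lemma 1 is Ivanov's maximum argument, stated with test functions as in the theory of viscosity solutions [4]. Other gradient estimates for the heat operator can be found in Kresin and Maz'ya [8] and in Li and Nirenberg [9].

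For convex functions $d_f$ may be positive, and yet there is no loss.

**Theorem 2.** *Let $f$ be the sum of a convex function and a Fréchet differentiable function with locally Lipschitz derivative. Then $f''_+(\cdot\,;u,w)$ and $f''_-(\cdot\,;u,w)$ have the same lower bounds on $X$.*

*Proof.* The function $f$ is directionally differentiable, so $f''_-\le f''_+$. It also satisfies (1.1). Assume (1.2), fix $z$, and put $F(x,y)=f(z+xu+yw)$.

The function $q\mapsto F'(0;(1,q))$ is finite and convex. Let $p$ be its right derivative at $q=0$, and put
$$G=F-F(0)-F'(0;e_1)x-py-\tfrac12(\alpha-p)x^2,\qquad\sigma(q)=G'(0;(1,q)).$$
Then $\sigma\ge0$, $\sigma(0)=0$, and $\sigma(q)=o(q)$ as $q\downarrow0$. In a small disc around the origin $G$ is a continuous subsolution, and $C=G+K(x^2+y^2)$ is convex for some $K\ge0$. In that disc
$$C(x,y)\ge x\,\sigma(y/x)\ge0\qquad\text{for }x>0.\tag{1.9}$$
We must show that $L_-G(0)\ge0$.

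Fix $\eta\in(0,1)$. Choose $\theta>0$ such that $\sigma(\theta)$ and $\sigma(2\theta)$ are less than $\eta^2\theta$. Then choose $r>0$ such that
$$C(x,\theta x)\le\eta^2\theta x,\qquad C(x,2\theta x)\le\eta^2\theta x\qquad(0<x<r).\tag{1.10}$$
By (1.9) and (1.10), the slope of $C(x,\cdot)$ over $[\theta x,2\theta x]$ is at most $\eta^2$. By convexity the same holds for its slopes within $(0,\theta x)$. Thus the subsolution $G-\eta^2y+\frac12\eta^2x^2$ is nonincreasing in $y$ in the triangle $0<y<\theta x<\theta r$. By Lemma 1(b) it is convex in $x$ there.

Consequently, for small $t>0$, the function $\psi(x)=G(x,\frac12t^2)+\frac12\eta^2x^2$ is convex on $[x_t,t]$, where $x_t=t^2/(2\theta)$. From (1.10) and (1.9),
$$\psi(x_t)\le\tfrac12\eta^2t^2+O(t^4),\qquad\psi(\eta t)\ge-K\eta^2t^2-\tfrac14Kt^4.$$
Write $\eta t=(1-\mu)x_t+\mu t$, so that $\mu\to\eta$ as $t\downarrow0$. Then
$$\mu\psi(t)\ge\psi(\eta t)-(1-\mu)\psi(x_t)\ge-(K+\tfrac12)\eta^2t^2+O(t^4).$$
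Hence $L_-G(0)\ge-(2K+1)\eta-\eta^2$. Since $K$ does not depend on $\eta$, we may let $\eta\downarrow0$. □

The estimate in the triangle is a form of the directional upper semicontinuity of the convex subdifferential; compare Rockafellar [10, Theorem 24.6].

## 2. FUNCTIONS WITH THE LARGEST LOSS

We now construct functions for which (1.8) is an equality with $d_f=1$. We take $X=\mathbb R^2$, $u=e_1$, $w=e_2$ and $\alpha=0$. For any linearly independent $u,w\in\mathbf E$, examples are then obtained by composing with a continuous linear map that sends $u,w$ to $e_1,e_2$.

Both constructions repeat one pattern at rapidly decreasing scales. We use the rescaling
$$G^\lambda(x,y)=\lambda^2G(x/\lambda,\,y/\lambda^2),\qquad\lambda>0.$$

Let $0<\varepsilon\le\frac12$. Call a function *$\varepsilon$-admissible* if, near each point of its domain, it is the maximum of finitely many $C^2$ functions $\varphi$ such that
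$$L\varphi\ge0,\qquad-1-\varepsilon\le\varphi_y\le\varepsilon,\qquad\varphi+Kx^2\ \text{is convex for some }K\ge0.$$
This property is preserved by rescaling and by adding constants.

An $\varepsilon$-admissible function $H$ on an open convex set satisfies (1.4) with $a=-1-\varepsilon$ and $b=\varepsilon$. It also satisfies $L_+H\ge L_-H\ge0$. Indeed, among the functions $\varphi$ with $\varphi(z)=H(z)$, take one with the largest $\varphi_x(z)$. Then $H'(z;e_1)=\varphi_x(z)$ and $H\ge\varphi$ near $z$.

The function
$$B_\varepsilon(x,y)=x^2+y^-+\varepsilon|y|=\max\{x^2+\varepsilon y,\ x^2-(1+\varepsilon)y\}$$
is convex, $\varepsilon$-admissible and unchanged by rescaling. The next lemma joins two such functions, with nearly the largest possible loss in between.

**Lemma 2.** *For $0<\varepsilon\le\frac12$ there exist an $\varepsilon$-admissible function $H$ on $\mathbb R^2$ and numbers $R,K>0$, $t\in(0,1)$ such that:*

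(i) *$H=B_{\varepsilon/2}$ near the origin;*

(ii) *$H=B_\varepsilon-R$ outside a compact set;*

(iii) *$2t^{-2}H(P(t))\le-\kappa+4\varepsilon$;*

(iv) *$H+Kx^2$ is convex on $\mathbb R^2$.*

*Proof.* On $[0,1]\times\mathbb R$ put
$$W(x,y)=U(x,\tfrac12-y)+U(1-x,-y)-\tfrac12\kappa x.$$
In the open strip $W$ is smooth, and $W_y=-h(x,\frac12-y)-h(1-x,-y)$. Therefore
$$LW=0,\qquad-1\le W_y\le0,\qquad W_{yy}\ge0.$$
Moreover, $W(0,y)=y^-$ and $W(1,\frac12)=-\frac12\kappa$. The derivative $W_x$ is continuous on the closed strip. By (1.3) it is bounded, and $W_x(0,0)=0$.

Let $\gamma=\frac34\varepsilon$. For small $\delta>0$ define, on the strip $-\delta<x<1-\delta$,
$$M(x,y)=W(x+\delta,y)+\gamma\Big(\sqrt{y^2+\delta^4}+\tfrac12x^2+|x|\Big)-\frac{\varepsilon\delta}{16}.$$
Replacing $|x|$ by $\pm x$ represents $M$ as the maximum of two smooth functions $\varphi$. They satisfy $L\varphi\ge0$, $-1-\gamma\le\varphi_y\le\gamma$ and $\varphi_{yy}>0$. By the last inequality, the Hessian of $\varphi+Kx^2$ is positive definite near any given point when $K$ is large. So $M$ is $\varepsilon$-admissible.

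Put $t=1-2\delta$ and $S=[-\frac\delta2,\frac\delta2]^2$. As $\delta\downarrow0$,
$$2t^{-2}M(P(t))\to-\kappa+4\gamma=-\kappa+3\varepsilon.$$
Since $W_x$ is continuous and vanishes at the origin, $W(x+\delta,y)=y^-+o(\delta)$ uniformly on $S$. Hence, uniformly on $S$,
$$M-B_{\varepsilon/2}=\tfrac34\varepsilon|x|+\tfrac14\varepsilon|y|-\frac{\varepsilon\delta}{16}+o(\delta).$$
We can therefore fix $\delta$ so small that $P(t)\notin S$, $M$ satisfies (iii), $M>B_{\varepsilon/2}$ on $\partial S$, and $M(0)<B_{\varepsilon/2}(0)$.

Define $N=\max(M,B_{\varepsilon/2})$ on $S$, and $N=M$ on the rest of the strip. Then $N$ is $\varepsilon$-admissible and satisfies (i) and (iii). Since $W_x$ is bounded, there is a constant $A$ with
$$N\le y^-+\gamma|y|+A.\tag{2.1}$$

It remains to extend the construction to the plane. For $R>0$ put
$$q(x)=\max\big\{x^2,\ \tfrac34x^2-R^2x,\ \tfrac34x^2+R^2(x-t)\big\}-R,$$
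$$T(x,y)=q(x)+y^-+\varepsilon|y|.$$
The function $T$ is the maximum of six convex quadratic polynomials, each with $L\varphi\ge\frac32-(1+\varepsilon)\ge0$. It is thus $\varepsilon$-admissible. Also, $T=B_\varepsilon-R$ for large $|x|$.

Let $J=[-\frac\delta2,t+\frac\delta2]\subset(-\delta,1-\delta)$. We have $q\le1-R$ on $[0,t]$, and $q\ge\frac12R^2\delta-R$ at the ends of $J$. By (2.1), we can fix $R$ so large that $T>N$ on $\partial J\times\mathbb R$, while $T<N$ at the origin and at $P(t)$.

Set $H=\max(N,T)$ on $J\times\mathbb R$, and $H=T$ elsewhere. This function is $\varepsilon$-admissible and satisfies (i) and (iii). Since $\varepsilon>\gamma$, (2.1) gives $H=T$ for large $|y|$, and (ii) follows. By (ii) and compactness, a single $K$ makes $H+Kx^2$ convex near every point. This proves (iv). □

The following theorem shows that $\kappa$ cannot be decreased in (1.5), (1.6) or (1.8). It also shows that the whole loss appears when the Lipschitz condition in Theorem 2 is relaxed.

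**Theorem 3.** *Let $0<\varepsilon\le\frac12$, and let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(r)/r\to\infty$ as $r\downarrow0$. There exist a convex function $g$ on $\mathbb R^2$ and a function $\Phi\in C^1(\mathbb R)$ with*
$$|\Phi'(x+r)-\Phi'(x)|\le\omega(r),\quad\forall\,x\in\mathbb R,\ r>0,$$
*such that $f(x,y)=g(x,y)-\Phi(x)$ satisfies (1.1), satisfies (1.4) with $a=-1-\varepsilon$, $b=\varepsilon$, and*
$$L_+f\ge0\ \text{ on }\mathbb R^2,\qquad d_f(0;e_2)=1,\qquad L_-f(0)=-\kappa.\tag{2.2}$$

*Proof.* Put $\varepsilon_n=2^{1-n}\varepsilon$, and take $H_n,R_n,K_n,t_n$ from Lemma 2 for $\varepsilon_n$. The continuous function $D_n=H_n-B_{\varepsilon_n}+R_n$ has compact support, lying in some strip $|x|<\rho_n$.

We choose inductively numbers $\lambda_n,\tau_n>0$ and open convex neighbourhoods $V_n$ of the origin, and set
$$f_n=B_{\varepsilon_1}+\sum_{k=1}^nD_k^{\lambda_k}.$$
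The induction hypothesis is that $f_{n-1}-B_{\varepsilon_n}$ is constant on $V_n$. We start with $V_1=\mathbb R^2$ and $\tau_0=1$.

At step $n$, take $\lambda_n\le2^{-n}\tau_{n-1}$ so small that $V_n$ contains the support of $D_n^{\lambda_n}$ and the point $P(\lambda_nt_n)$, and that
$$\sup|D_n^{\lambda_n}|\le2^{-n}\tau_{n-1}^2,\tag{2.3}$$
$$2K_n\min(r,\,2\lambda_n\rho_n)\le2^{-n}\omega(r),\quad\forall\,r>0.\tag{2.4}$$
For small $\lambda_n$, inequality (2.4) holds when $r\le2\lambda_n\rho_n$ because $\omega(r)/r\to\infty$. It then holds for larger $r$ because $\omega$ is nondecreasing.

Now $f_n-H_n^{\lambda_n}$ is constant on $V_n$. By Lemma 2(i), there is an open square $V_{n+1}\subset V_n$, centred at the origin and of side less than $1/n$, on which $f_n-B_{\varepsilon_{n+1}}$ is constant. Choose $\tau_n\in(0,\lambda_nt_n)$ with $P(\tau_n)\in V_{n+1}$. This completes the step.

By (2.3), the sequence $f_n$ converges uniformly to a function $f$, and
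$$\sup|f-f_n|\le2^{-n}\tau_n^2.\tag{2.5}$$

We first obtain the decomposition of $f$. Let $\Phi_n$ be the convex $C^1$ function that equals $K_nx^2$ for $|x|\le\lambda_n\rho_n$ and is affine on the two remaining half-lines. By (2.4),
$$|\Phi_n'(x+r)-\Phi_n'(x)|\le2^{-n}\omega(r).$$
Since $\Phi_n(0)=\Phi'_n(0)=0$, the sum $\Phi=\sum\Phi_n$ is $C^1$, and its derivative has the required modulus.

We claim that $g_n=f_n+\sum_{k\le n}\Phi_k(x)$ is convex. This is true for $n=0$. Off the support of $D_n^{\lambda_n}$ we have $g_n=g_{n-1}+\Phi_n$. Near a point of that support,
$$g_n=(H_n+K_nx^2)^{\lambda_n}+\sum_{k<n}\Phi_k+\text{const},$$
which is convex by Lemma 2(iv). By induction $g_n$ is locally convex, hence convex. So is the limit $g=f+\Phi$. In particular, $f$ is locally Lipschitz and directionally differentiable, and it satisfies (1.1).

The same two cases show that $f_m$ is $\varepsilon_n$-admissible on $V_n$ for all $m\ge n$. Hence $f$ satisfies (1.4) on $V_n$ with $a=-1-\varepsilon_n$ and $b=\varepsilon_n$. For $n=1$ this is the asserted global bound, and letting $n\to\infty$ gives $d_f(0;e_2)\le1$. Near any $z\ne0$ the function $f$ coincides with some $f_n$, so $L_+f(z)\ge0$.

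It remains to examine the origin. Put $s_n=\lambda_nt_n$. From (2.5), the form of $f_n$ on $V_{n+1}$, and Lemma 2(iii), we get
$$|f(\tau_n,0)-f(0)|\le2\tau_n^2,$$
$$f(P(\tau_n))-f(0)\ge(1-2^{1-n})\tau_n^2\ge0,$$
$$2s_n^{-2}\big(f(P(s_n))-f(0)\big)\le-\kappa+4\varepsilon_n+2^{2-n}.$$
These give, in turn, $f'(0;e_1)=0$, $L_+f(0)\ge0$ and $L_-f(0)\le-\kappa$. Corollary 1 now yields
$$-\kappa\ge L_-f(0)\ge-\kappa\,d_f(0;e_2)\ge-\kappa,$$
and (2.2) follows. □

The function of Theorem 3 is locally Lipschitz and regular in the sense of Clarke [3], being the sum of a convex and a $C^1$ function. Thus the theorem of Huang and Ng does not extend to linearly independent $u,w$, and $\kappa$ is the exact constant in their class too.

**Remark 1.** In spite of Theorem 2, the constant in the Taylor inequality (1.5) is the best possible even for convex functions. With $H,K,t$ from Lemma 2, the function $H+K(x^2-2y)$ is a convex subsolution that satisfies (1.4) with $b-a=1+2\varepsilon$. Its value and its derivative in the direction $e_1$ vanish at the origin. Its value at $P(t)$ is at most $\frac12t^2(-\kappa+4\varepsilon)$.

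Finally, we show that a single discontinuity of the gradient is enough to produce the whole loss. We also show that the lower bound in (1.4) cannot be omitted.

**Theorem 4.** *There exist two functions on $\mathbb R^2$ that are Fréchet differentiable everywhere, $C^1$ off the origin and nonincreasing in $y$, and that satisfy $L_+f\ge0$ everywhere. The first is Lipschitz and satisfies (2.2). The second satisfies $L_-f(0)=-\infty$.*

*Proof.* Let $\Lambda(x)=(1-|x-1|)^+$, and consider the Lipschitz function
$$G(x,y)=U\big(\Lambda(x),\tfrac12-y^+\big)+2(x-1)^+-\tfrac12\kappa x.$$
Fix $y$ and put $s=\frac12-y^+$. For $x\ne0,1,2$ we have $G_{xx}=h(\Lambda(x),s)$. The jumps of $G_x$ at these three points are $U_x(0,s)$, $2-2U_x(1,s)$ and $U_x(0,s)$. They are nonnegative, by $U\ge0=U(0,s)$ and (1.3). Also, almost everywhere, $G_y=-h(\Lambda(x),s)$ for $y>0$ and $G_y=0$ for $y<0$.

Thus $G$ is convex in $x$, and $LG\ge0$ in the sense of distributions. In the rectangle $(0,1)\times(0,\frac12)$ we have $LG=0$, and both $G$ and $G_x$ tend to $0$ at its vertex $(0,0)$. Finally, $G(1,\frac12)=-\frac12\kappa$.

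Put $\delta_n=2^{-n-3}$. Convolve $G$ with a smooth probability density supported in the disc of radius $\delta_n$ about the origin. Translate the result so that $(2\delta_n,2\delta_n)$ becomes the origin. Then subtract the function $c_n+c_n'x$ that makes the value and the $x$-derivative vanish there. Note that $c_n,c_n'\to0$.

We obtain smooth functions $G_n$, convex in $x$, such that
$$LG_n\ge0,\qquad G_n(0)=\partial_xG_n(0)=LG_n(0)=0,\qquad G_n(1,\tfrac12)\to-\tfrac12\kappa,\tag{2.6}$$
$$|G_n|\le C(1+|x|),\qquad|\partial_xG_n|\le C,\qquad-\Lambda(x)-3\delta_n\le\partial_yG_n\le0.\tag{2.7}$$
Here $C$ does not depend on $n$, and the last estimate uses $h(x,s)\le x$. Moreover, $\partial_yG_n=0$ outside $[-3,3]^2$.

Take $m_n=1$ for the first function and $m_n=n$ for the second. We define
$$f_n=\sum_{k=1}^nm_kG_k^{\lambda_k},\qquad f=\lim_{n\to\infty}f_n,$$
where $f_0=0$, $\lambda_0=1$, and the $\lambda_n$ are chosen as follows. By (2.6), $f_{n-1}(P(\tau))=o(\tau^2)$ as $\tau\downarrow0$. Choose $\tau_n\in(0,\lambda_{n-1})$ such that $|f_{n-1}(P(\tau))|\le\tau^2/n$ for $0<\tau\le\tau_n$. Then put $\lambda_n=2^{-n}\tau_n^2/n$.

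By (2.7), the series converges locally uniformly, and
$$|f-f_{n-1}|\le4C\,2^{-n}\tau_n^2\qquad\text{for }|x|\le1.\tag{2.8}$$
The series of $x$-derivatives converges uniformly. So $f_x$ is bounded and continuous, and $f_x(0)=0$. Each term, and hence $f$, is nonincreasing in $y$.

Near any $z\ne0$, for large $n$, the tail $f-f_n$ is a convex $C^1$ function of $x$ alone. Hence $f$ is $C^1$ near $z$, and $L_+f(z)\ge Lf_n(z)\ge0$.

On the line $x=0$, the series of $y$-derivatives is dominated by $\sum3m_n\delta_n<\infty$. Therefore $f_y(0)$ exists. Together with the continuity of $f_x$, this gives Fréchet differentiability at the origin.

By (2.8) and the choice of $\tau_n$, we have $f(P(\tau_n))=o(\tau_n^2)$, so $L_+f(0)\ge0$. Since $\tau_{n+1}<\lambda_n<\tau_n$, we also have
$$2\lambda_n^{-2}f(P(\lambda_n))=2m_nG_n(1,\tfrac12)+o(1).$$
Thus $L_-f(0)=-\infty$ if $m_n=n$, and $L_-f(0)\le-\kappa$ if $m_n=1$.

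Let $m_n=1$. If $\Lambda(x/\lambda_j)\ne0$ and $k<j$, then
$$\Lambda(x/\lambda_k)\le2\lambda_j/\lambda_k\le2^{-k}.$$
For each $x$ only finitely many of these values are nonzero, and the last nonzero one is at most $1$. Consequently $\sum_{k>n}\Lambda(x/\lambda_k)\le1+2^{-n}$.

By (2.7), the slopes of $f-f_n$ in the direction $e_2$ lie in $[-1-2^{1-n},0]$. Since $f_n$ is smooth and Lipschitz, $f$ is Lipschitz and $d_f(0;e_2)\le1+2^{1-n}$ for every $n$. Corollary 1 gives (2.2), as in the proof of Theorem 3. □

**Remark 2.** Among the functions satisfying (1.1), Ivanov [7, Remark 1] lists three directionally differentiable classes: the Gâteaux differentiable functions, the quasidifferentiable functions of Pshenichnyi, and the locally Lipschitz regular functions. By Theorems 3 and 4, equality in (1.8) with $d_f=1$ occurs in each of them.
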